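\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newcommand{\var}{\mathrm{var}}
\newcommand{\cov}{\mathrm{cov}}
\newcommand{\eff}{\mathrm{eff}}
\newcommand{\e}{\mathbb{E}}
\newcommand{\real}{\mathbb{R}}
\newcommand{\rd}{\mathrm{d}}
\renewcommand{\ge}{\geqslant}
\renewcommand{\le}{\leqslant}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\title{\bf Even spacing optimizes error exponents when thinning a positive reversible Markov chain}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Markov chain output is usually thinned by keeping every $k$'th state and averaging. One could instead keep states at irregular times, weight them, or combine them nonlinearly. Suppose that the chain is stationary, ergodic and reversible, with nonnegative spectrum. We show that for every bounded function and every error tolerance, the ordinary thinned average makes the error probability decay at the best possible exponential rate. The competitors are all schedules fixed in advance with mean gap at most $k$, and all estimators that remain consistent for time-inhomogeneous samplers. The state space is arbitrary and no mixing rate is assumed. The key fact is that the Donsker--Varadhan rate function of the $k$-step chain is concave in $k$. That fact also gives an exact finite sample ordering of schedules by their Chernoff bounds for additive unbiased estimators. It shows too that an expensive reversible update, used once per $k$ ordinary steps, should be applied periodically to minimize the growth of exponential moments. If a step costs $1$ and an evaluation costs $\theta$, then the best integer $k$ attains at least $82$\% of the best competing exponent per unit cost, and $k=\lceil\theta\rceil$ attains at least half. For finite, irreducible, aperiodic, reversible chains, a nonnegative spectrum is necessary for the optimality of even spacing. Without reversibility, any fixed schedule can lose a factor approaching $1+\theta$ in the variance of weighted averages, which makes not thinning minimax.
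\end{abstract}

\section{Introduction}

Users of a Markov chain sampler often keep one state out of every $k$ and average a function $f$ over the states they kept. In a run of given length this cannot lower the variance \citep{geye:1992,mace:berl:1994}. \cite{owen:2017} quantified how the comparison changes when evaluations must be paid for. If a step costs one unit and an evaluation of $f$ costs $\theta$ units, then thinning buys a longer run. For AR(1) autocorrelations he found the best $k$ and showed that the gain can approach $1+\theta$.

That analysis compares one value of $k$ with another. It does not say whether taking every $k$'th state is the right way to spend the budget. Someone who can afford $n$ steps and $m$ evaluations might take them in bursts, give them unequal weights, or use a median of batch means. The analysis also measures accuracy by variance alone. The chance of a substantial error can be governed by a rare long stay in a region that has almost no effect on the autocorrelations.

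For variance there are classical answers. \cite{haje:1959} proved that systematic sampling is best for an equally weighted average when the correlogram is convex. Equally spaced designs are best for the mean of an Ornstein--Uhlenbeck process \citep{kise:steh:2008}. For a chain observed at every step, \cite{gree:wefe:1995} showed that the sample average is asymptotically efficient. The error probabilities of evenly spaced averages are also well understood \citep{dons:vara:1975,deus:stro:1989,leon:perr:2004}, and their exponential rates have been used to compare samplers \citep{dupu:etal:2012}. We know of no published result that optimizes those rates over the sampling times for a general class of chains.

This paper carries out that optimization for reversible chains with nonnegative spectrum, which we call positive. They include random scan Gibbs samplers \citep{liu:wong:kong:1995}, data augmentation chains, hit-and-run and slice samplers \citep{rudo:ullr:2013}, random walk Metropolis with Gaussian proposals \citep{baxe:2005}, and every reversible chain that stays put with probability at least $1/2$. Let such a chain be stationary and ergodic, and let $f$ be bounded. Our main result is that no schedule fixed in advance, with mean gap at most an integer $k$, has a better error exponent than plain thinning by $k$. The competing schedule and estimator may be tailored to the chain, the function and the tolerance. We ask only that the estimator not be confidently wrong when it is fed a well behaved time-inhomogeneous sample from another distribution. Weighted averages with bounded total absolute weight meet that requirement.

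The proof rests on a new inequality. Let $I_g(\nu)$ be the least relative entropy needed to make the chain return from the distribution $\nu$ to the same distribution in $g$ steps. We show that $I_g(\nu)$ is concave in $g$. Making every retained state look like a draw from $\nu$ is therefore hardest when the gaps are equal. Up to an additive term, $I_g(\nu)$ is the value of a Schr\"odinger problem \citep{leon:2014}. \cite{conf:tama:2021} compute time derivatives of that value for diffusions under a curvature condition. Our use of symmetric dual potentials with a positive definite kernel is related to the proof by \cite{feyd:etal:2019} that Sinkhorn divergences are nonnegative. To pass from entropies to probabilities we use the change of measure method of \cite{baha:1960} and the conditioning method of \cite{csis:1984}.

The paper is arranged as follows. Section~\ref{sec:setup} defines schedules, estimators and error exponents. Section~\ref{sec:concave} proves concavity and Section~\ref{sec:main} proves the main result. Section~\ref{sec:finite} finds exactly when one schedule always has Chernoff bounds as good as another's. Section~\ref{sec:cost} brings in the cost $\theta$. Section~\ref{sec:scan} treats samplers whose expensive operation is an update. Section~\ref{sec:other} shows what goes wrong without positivity or reversibility, and Section~\ref{sec:disc} describes the limits of the results.

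The practical advice for a positive chain is simple. If the times are to be fixed in advance, space them evenly and take a plain average. When nothing is known about the mixing, use $k=\lceil\theta\rceil$. That choice splits the budget about equally between steps and evaluations, as in a suggestion of Hans Andersen reported by \cite{owen:2017}. It is within a factor of two of the best exponent for all bounded functions and all tolerances at once.

\section{Error exponents}\label{sec:setup}

Let $x_0,x_1,\dots$ be a Markov chain on a measurable space, with transition kernel $P$, started from an invariant distribution $\pi$. All functions are measurable. Inner products and norms without a subscript are those of $L^2(\pi)$. Until Section~\ref{sec:other} we assume that $P$ is \emph{positive}: it is reversible with respect to $\pi$, and $\langle u,Pu\rangle\ge0$ for all $u\in L^2(\pi)$. It is \emph{ergodic} if $Pu=u$ holds only for constant $u$. We want to estimate $\mu=\pi(f)=\int f\,\rd\pi$ for a bounded function $f$ with values in $\real^d$.

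\subsection{Schedules and estimators}

A schedule is a list of integer gaps $g_1,\dots,g_m\ge1$. Its record is
$$z_0=x_0,\qquad z_i=x_{g_1+\dots+g_i},\quad 1\le i\le m.$$
Its mean gap is $\bar g=\sum_ig_i/m$ and its cost is $B=m(\bar g+\theta)$. Thinning by $k$ takes all $g_i=k$ and uses $\hat\mu_k=(1/m)\sum_{i=1}^mf(z_i)$. Limits are taken along sequences of schedules with $m\to\infty$, and the gaps may change with $m$.

An estimator $T_m=T_m(z_0,\dots,z_m)$ may depend on the whole record. We even let it depend on $P$ and $\pi$, and so we need a condition that excludes $T_m\equiv\mu$. Suppose that the record came from some other Markov chain, started at a distribution $\nu$, with every transition reversible with respect to $\nu$. The transitions may vary with $i$ and $m$. We call such a sequence of records a \emph{$\nu$-sample} if
\begin{equation}\label{eq:decor}
\sup_{m,i}\ \#\bigl\{j:|\cov(\phi(z_i),\psi(z_j))|>\delta\bigr\}<\infty
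\end{equation}
for all bounded real $\phi,\psi$ and all $\delta>0$. The estimator is \emph{valid} if, for every $\nu$ and every $\nu$-sample,
\begin{equation}\label{eq:valid}
\liminf_{m\to\infty}\Pr(T_m\in V)>0\quad\text{for each open half-space $V$ containing $\nu(f)$.}
\end{equation}

A weighted average $\sum_iw_if(z_i)$, with $\sum_iw_i=1$ and $\sum_i|w_i|$ bounded in $m$, is valid because it is uniformly bounded and has mean $\nu(f)$. So is any estimator that is consistent on $\nu$-samples. By~\eqref{eq:decor}, the average of a bounded function over any growing set of indices is consistent. Medians of growing batch means are therefore valid, as are regression adjustments, with bounded coefficients, that contrast two growing parts of the record.

An \emph{error region} $U\subset\real^d$ is a finite union of open half-spaces. The main example is $U=\{y:\max_j|y_j-\mu_j|>\epsilon\}$. The error exponent is the rate at which $\Pr(T_m\in U)$ decays exponentially in $m$.

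\subsection{The rate function}

For a probability measure $Q$ and a finite nonzero measure $R$, let $H(Q\mid R)=\int\log(\rd Q/\rd R)\,\rd Q$, with value $\infty$ unless $Q\ll R$. Relative entropy is jointly convex, and it does not increase when both measures are replaced by marginals. For bounded $a$ it satisfies the Gibbs formula
\begin{equation}\label{eq:gibbs}
\log R(e^a)=\max_Q\,\{Q(a)-H(Q\mid R)\}.
\end{equation}
Write $H(\nu)=H(\nu\mid\pi)$. From here on, $\nu$ ranges over distributions with $H(\nu)<\infty$.

By a kernel we mean a nonnegative kernel $M(x,\rd y)$ whose total mass lies between two positive constants. Put $(\nu\otimes M)(\rd x,\rd y)=\nu(\rd x)M(x,\rd y)$ and define
\begin{equation}\label{eq:I}
I_M(\nu)=\inf\bigl\{H(\gamma\mid\nu\otimes M):\text{$\gamma$ has both marginals equal to $\nu$}\bigr\}.
\end{equation}
This is convex in $\nu$. We write $I_g$ for $I_{P^g}$. It is the Donsker--Varadhan rate function of the chain thinned by $g$. Clearly $I_g\ge0$ and $I_0=0$. For real $\kappa\ge0$, define $I_\kappa(\nu)$ by linear interpolation between integers, and let
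\begin{equation}\label{eq:E}
E_\kappa=E_\kappa(U)=\inf\{I_\kappa(\nu):\nu(f)\in U\}.
\end{equation}

\section{Concavity in the lag}\label{sec:concave}

We begin with two standard facts about relative entropy. Proofs are included so that no assumptions on the state space are needed.

\begin{lemma}\label{lem:minimax}
Let $R$ be a finite nonzero measure and let $\mathcal A$ be a nonempty convex set of bounded functions. Then
$$\inf_{a\in\mathcal A}\log R(e^a)=\max_Q\Bigl\{\inf_{a\in\mathcal A}Q(a)-H(Q\mid R)\Bigr\}.$$
\end{lemma}
\begin{proof}
Call the left side $v$. By~\eqref{eq:gibbs} the right side is at most $v$, so we may assume $v>-\infty$. For $a\in\mathcal A$ and $c<v$ let $F_{a,c}=\{Q:Q(a)-H(Q\mid R)\ge c\}$. As a set of densities in $L^1(R)$, it is convex, closed and uniformly integrable, and hence weakly compact. It is enough to show that these sets have a common point. By compactness we need only consider $F_{a_1,c},\dots,F_{a_r,c}$.

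Let $Y$ be the set of $y\in\real^r$ for which some $Q$ has $y_i\le Q(a_i)-H(Q\mid R)$ for all $i$. It is convex, nonempty and closed under decreasing a coordinate. If $(c,\dots,c)\notin Y$, then a separating hyperplane gives a probability vector $\lambda$ with $\lambda\cdot y\le c$ on $Y$. Then $a=\sum_i\lambda_ia_i\in\mathcal A$ has $\log R(e^a)\le c<v$ by~\eqref{eq:gibbs}, a contradiction.
\end{proof}

Apply Lemma~\ref{lem:minimax} with $R=\pi\otimes M$ and the functions $a(x)+b(y)-\nu(a)-\nu(b)$, for bounded $a$ and $b$. The inner infimum is $0$ if both marginals of $Q$ are $\nu$, and $-\infty$ otherwise. In the first case $H(Q\mid\pi\otimes M)=H(\nu)+H(Q\mid\nu\otimes M)$. It follows that the infimum in~\eqref{eq:I} is attained and that
\begin{equation}\label{eq:dual}
H(\nu)+I_M(\nu)=\sup_{a,b}\bigl\{\nu(a)+\nu(b)-\log\langle e^a,Me^b\rangle\bigr\}.
\end{equation}

\begin{lemma}\label{lem:chain}
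Let $R=\pi\otimes M_1\otimes\dots\otimes M_m$ for kernels $M_i$. Suppose that $H(Q\mid R)<\infty$ and that under $Q$ the law of $z_i$ is $\nu_i$ and the law of $(z_{i-1},z_i)$ is $\gamma_i$. Then
\begin{equation}\label{eq:chain}
H(Q\mid R)\ge H(\nu_0)+\sum_{i=1}^mH(\gamma_i\mid\nu_{i-1}\otimes M_i).
\end{equation}
The minimum of $H(Q\mid R)$ over $Q$ with all marginals equal to $\nu$ is $H(\nu)+\sum_iI_{M_i}(\nu)$.
\end{lemma}
\begin{proof}
Let $Q_{(i)}$ be the law of $(z_0,\dots,z_i)$. Factoring the density gives
$$H(Q\mid R)=H(\nu_0)+\sum_{i=1}^mH(Q_{(i)}\mid Q_{(i-1)}\otimes M_i).$$
Passing to the last two coordinates in each term gives~\eqref{eq:chain}, and with it the lower bound in the second claim. If all $I_{M_i}(\nu)$ are finite, let $r_i$ be the density of a minimizer in~\eqref{eq:I} with respect to $\nu\otimes M_i$. The Markov chain started at $\nu$ with transitions $r_i(x,y)M_i(x,\rd y)$ attains that bound.
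\end{proof}

Now we can prove the inequality behind our results. We state it for general kernels because Section~\ref{sec:scan} needs that form.

\begin{theorem}\label{thm:concave}
Let $M$ be a kernel such that $\pi\otimes M$ is symmetric and $\langle u,Mu\rangle\ge0$ for all $u\in L^2(\pi)$. Then for every $\nu$ with $H(\nu)<\infty$ and every integer $g\ge1$,
\begin{equation}\label{eq:concave}
I_{M^{g-1}}(\nu)+I_{M^{g+1}}(\nu)\le2I_{M^g}(\nu).
\end{equation}
In particular, for positive $P$ the function $\kappa\mapsto I_\kappa(\nu)$ is concave. It is also nondecreasing and at most $H(\nu)$.
\end{theorem}
\begin{proof}
Each measure $\pi\otimes M^j$ is symmetric. With $c=(a+b)/2$ we have
$$\tfrac12\bigl(e^{a(x)+b(y)}+e^{b(x)+a(y)}\bigr)\ge e^{c(x)+c(y)},$$
and integrating gives $\langle e^a,M^je^b\rangle\ge\langle e^c,M^je^c\rangle$. Therefore the supremum in~\eqref{eq:dual} for $M^j$ is unchanged if we require $a=b$.

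The operator $M$ is bounded and has a nonnegative square root. Splitting $M^g$ as $M^{(g-1)/2}M^{(g+1)/2}$ and using Cauchy--Schwarz, we find that
$$\langle e^a,M^ge^b\rangle^2\le\langle e^a,M^{g-1}e^a\rangle\,\langle e^b,M^{g+1}e^b\rangle.$$
By~\eqref{eq:dual} at lag $g$, for all bounded $a$ and $b$,
\begin{align*}
2H(\nu)+2I_{M^g}(\nu)&\ge\bigl\{2\nu(a)-\log\langle e^a,M^{g-1}e^a\rangle\bigr\}\\
&\quad+\bigl\{2\nu(b)-\log\langle e^b,M^{g+1}e^b\rangle\bigr\}.
\end{align*}
Take suprema over $a$ and $b$ separately. The restricted form of~\eqref{eq:dual} at lags $g\pm1$ yields~\eqref{eq:concave}.

For $M=P$, a nonnegative concave function on $[0,\infty)$ is nondecreasing. Also $\langle e^a,P^ge^a\rangle\ge\pi(e^a)^2$ by positivity. The restricted form of~\eqref{eq:dual} together with~\eqref{eq:gibbs} then gives $H(\nu)+I_g(\nu)\le2H(\nu)$.
\end{proof}

By Jensen's inequality, every schedule satisfies
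\begin{equation}\label{eq:jensen}
\sum_{i=1}^mI_{g_i}(\nu)\le mI_{\bar g}(\nu).
\end{equation}

\section{Optimality of even spacing}\label{sec:main}

Lemma~\ref{lem:chain} and~\eqref{eq:jensen} show that we can give every retained state the law $\nu$ at an entropy cost of about $mI_{\bar g}(\nu)$ or less. To turn that into a probability, the altered chain must obey a law of large numbers. Its transitions come in an arbitrary order and we have no spectral gap. The next lemma deals with this by mixing in a small multiple of the original pair distributions.

\begin{lemma}\label{lem:tilt}
Let $P$ be positive and ergodic. Let $H(\nu_*)<\infty$ and put $\nu=(1-\eta)\nu_*+\eta\pi$ with $0<\eta<1$. For any sequence of schedules there is a $\nu$-sample, with laws $Q_m$, whose log density $L_m$ with respect to the true law of the record satisfies $Q_m(|L_m|)=O(m)$. If $\limsup\bar g\le\kappa<\infty$, then for each $\delta>0$,
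\begin{equation}\label{eq:lln}
Q_m\bigl(L_m\le m(I_\kappa(\nu_*)+\delta)\bigr)\to1.
\end{equation}
\end{lemma}
\begin{proof}
Let $\gamma_g^*$ attain $I_g(\nu_*)$. It also minimizes entropy relative to the symmetric measure $\pi\otimes P^g$, so by convexity we may take it to be symmetric. Put
$$\gamma_g=(1-\eta)\gamma_g^*+\eta\,\pi\otimes P^g.$$
This is symmetric with marginals $\nu$. By joint convexity,
\begin{equation}\label{eq:mixcost}
H(\gamma_g\mid\nu\otimes P^g)\le I_g(\nu_*)\le H(\nu_*).
\end{equation}
Let $\ell_g$ be the log density of $\gamma_g$ with respect to $\nu\otimes P^g$, and let $K_g(x,\rd y)=e^{\ell_g(x,y)}P^g(x,\rd y)$. Under $Q_m$ we draw $z_0$ from $\nu$ and use the transitions $K_{g_1},\dots,K_{g_m}$. Then
$$L_m=\log\frac{\rd\nu}{\rd\pi}(z_0)+\sum_{i=1}^m\xi_i,\qquad\xi_i=\ell_{g_i}(z_{i-1},z_i).$$

First we verify~\eqref{eq:decor}. Because $\nu\ge\eta\pi$, we have $L^2(\nu)\subset L^2(\pi)$. For $u\in L^2(\nu)$ and $g\ge1$,
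\begin{align}
\|u\|_\nu^2-\|K_gu\|_\nu^2&=\int\bigl(u(y)-K_gu(x)\bigr)^2\,\rd\gamma_g\notag\\
&\ge\eta\int\bigl(u(y)-K_gu(x)\bigr)^2\,\rd(\pi\otimes P^g)\notag\\
&\ge\eta\bigl(\|u\|^2-\|P^gu\|^2\bigr)\ \ge\ \eta\bigl(\|u\|^2-\|Pu\|^2\bigr).\label{eq:energy}
\end{align}
The middle inequality holds because a conditional mean is the best predictor. The last expression does not depend on $g$. It is a nonnegative quadratic form, at most $\|u\|_\nu^2$, on the space $L_0^2(\nu)$ of mean zero functions. We may write it as $\|Au\|_\nu^2$ for a self-adjoint operator $A$ on that space. If $Au=0$, then $P^2u=u$. Positivity gives $Pu=u$, so $u$ is constant, and hence zero because $\nu\ll\pi$. Thus $A$ has dense range.

Now let $\phi,\psi\in L_0^2(\nu)$, scaled so that $\|\phi\|_\nu\le1$. Fix $i$, put $u_i=\phi$, and put $u_j=K_{g_j}u_{j-1}$ for $j>i$. By symmetry of the $\gamma_g$,
$$\cov(\phi(z_i),\psi(z_j))=\langle u_j,\psi\rangle_\nu.$$
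Inequality~\eqref{eq:energy} telescopes to give $\sum_{j\ge i}\|Au_j\|_\nu^2\le1$. Choose $v$ with $\|\psi-Av\|_\nu\le\delta/2$. Then $|\langle u_j,\psi\rangle_\nu|\le\|Au_j\|_\nu\|v\|_\nu+\delta/2$, which exceeds $\delta$ for at most $4\|v\|_\nu^2/\delta^2$ values of $j\ge i$. The reversed record has the same form, so the same bound holds for $j\le i$. This proves~\eqref{eq:decor}.

Next we consider $L_m$, with expectations taken under $Q_m$. By~\eqref{eq:mixcost}, $\e\xi_i\le I_{g_i}(\nu_*)$. Since $r\log r\ge-1/e$, we also have $\e|\xi_i|\le C$, where $C=H(\nu_*)+1$. The same bound holds for the first term of $L_m$, and so $\e|L_m|\le C(m+1)$.

In view of~\eqref{eq:jensen} and the monotonicity and continuity of $I_\kappa$ in $\kappa$, the limit~\eqref{eq:lln} will follow from
\begin{equation}\label{eq:l1}
\frac1m\,\e\Bigl|\sum_{i=1}^m(\xi_i-\e\xi_i)\Bigr|\to0.
\end{equation}
At most $m\bar g/G$ gaps exceed a given $G$, and they contribute at most $2C\bar g/G$ to~\eqref{eq:l1}. We can replace the finitely many functions $\ell_1,\dots,\ell_G$ by bounded ones, with errors as small as we like in $L^1(\gamma_g)$. After that replacement, the Markov property gives
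$$\cov(\xi_i,\xi_j)=\cov\bigl(\phi_{g_i}(z_i),\psi_{g_j}(z_{j-1})\bigr)$$
for $i<j$ with $g_i,g_j\le G$. Here $\phi_g$ and $\psi_g$ are the conditional means of $\ell_g$ under $\gamma_g$, given its second and first argument respectively. There are finitely many of them, so by~\eqref{eq:decor} the sum of these $\xi_i$ has variance $o(m^2)$. Letting $m\to\infty$, then the replacement errors go to zero, and then $G\to\infty$ proves~\eqref{eq:l1}.
\end{proof}

Here is the main result. The limit for $\hat\mu_k$ is of classical type \citep{deus:stro:1989}. What is new is that it bounds every other schedule and valid estimator.

\begin{theorem}\label{thm:main}
Let $P$ be positive and ergodic, let $f$ be bounded, and let $U$ be an error region. For every sequence of schedules with $\limsup\bar g\le\kappa<\infty$ and every valid estimator,
\begin{equation}\label{eq:lower}
\liminf_{m\to\infty}\frac1m\log\Pr(T_m\in U)\ge-E_\kappa(U).
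\end{equation}
When $\kappa$ is an integer $k$, thinning by $k$ attains this bound:
\begin{equation}\label{eq:attain}
\lim_{m\to\infty}\frac1m\log\Pr(\hat\mu_k\in U)=-E_k(U).
\end{equation}
\end{theorem}
\begin{proof}
Take $\nu_*$ with $H(\nu_*)<\infty$ and $\nu_*(f)\in U$. If there is none, then~\eqref{eq:lower} is trivial. Choose $\eta$ in Lemma~\ref{lem:tilt} so small that $\nu(f)\in U$. With $t=m(I_\kappa(\nu_*)+\delta)$,
\begin{equation}\label{eq:change}
\Pr(T_m\in U)\ge e^{-t}\,Q_m(T_m\in U,\ L_m\le t).
\end{equation}
The last probability stays away from zero for large $m$, by~\eqref{eq:valid} and~\eqref{eq:lln}. Letting $\delta\to0$ and optimizing over $\nu_*$ proves~\eqref{eq:lower}.

Since $\hat\mu_k$ is valid, only the upper bound in~\eqref{eq:attain} remains. By the union bound we may take $f$ real and $U=(c,\infty)$. Let $c_{\max}$ be the essential supremum of $f$. If $c\ge c_{\max}$ the probability is zero, so suppose that $c<c_{\max}$. The function $h(b)=E_k((b,\infty))$ is convex, and it is finite for $b<c_{\max}$ because $I_k\le H$. Hence it is continuous at $c$.

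Let $\tilde\mu=\hat\mu_k+(f(z_0)-f(z_m))/(2m)$, which is unchanged when the record is reversed. If $\Pr(\tilde\mu>b)>0$, let $Q$ be the law of the record given $\tilde\mu>b$. Then $Q$ is invariant under reversal. In the notation of Lemma~\ref{lem:chain} we have $\nu_0=\nu_m$, and so $\bar\gamma=\sum_i\gamma_i/m$ has two equal marginals $\bar\nu$. This $\bar\nu$ has a bounded density, and $\bar\nu(f)=Q(\tilde\mu)>b$. By~\eqref{eq:chain} and joint convexity,
$$-\log\Pr(\tilde\mu>b)\ge mH(\bar\gamma\mid\bar\nu\otimes P^k)\ge mh(b).$$
Therefore $\Pr(\hat\mu_k>c)\le\exp\{-mh(c-\|f\|_\infty/m)\}$, which completes the proof.
\end{proof}

The bound~\eqref{eq:lower} extends to random schedules that are independent of the chain and satisfy its hypotheses almost surely. To see this, condition on the schedules. In particular, nothing is gained by keeping each state independently with probability $1/k$.

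Neither the optimal schedule nor the optimal estimator depends on $P$, $f$ or $U$. Once $k$ is chosen, a user with several functions of interest faces no tradeoff among them.

\section{Finite samples}\label{sec:finite}

There is an exact version of this comparison for any numbers of steps and evaluations, and it does not require ergodicity. Let $f$ be real valued. An \emph{additive} estimator has the form $T=\sum_{i=0}^mh_i(z_i)$, for bounded functions $h_i$ with $\sum_ih_i=f$. These estimators are unbiased, and they include all weighted averages. For a schedule $S$ and a level $c$, put
$$\mathcal C(S)=\sup_{T,\ s>0}\ -\log\e\,e^{s(T-c)}.$$
Then $e^{-\mathcal C(S)}$ is the infimum of the Chernoff bounds on $\Pr(T\ge c)$ over additive $T$.

\begin{theorem}\label{thm:finite}
For positive $P$, bounded real $f$ and a schedule $S$ with gaps $g_i$,
\begin{equation}\label{eq:chernoff}
\mathcal C(S)=\inf_{\nu(f)\ge c}\Bigl\{H(\nu)+\sum_iI_{g_i}(\nu)\Bigr\}.
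\end{equation}
Let $S'$ be another schedule, of any length, with gaps $g_i'$. Then $\mathcal C(S)\ge\mathcal C(S')$ holds for all positive chains, all bounded $f$ and all $c$ if and only if
\begin{equation}\label{eq:order}
\sum_i\min(g_i,j)\ge\sum_i\min(g_i',j)\quad\text{for all integers $j\ge1$.}
\end{equation}
\end{theorem}
\begin{proof}
Apply Lemma~\ref{lem:minimax} to the law of the record and the convex set of functions $s(T-c)$. If two marginals of $Q$ differ, then adding a multiple of $\phi(z_i)-\phi(z_j)$ to $T$ sends $Q(T)$ to $-\infty$. If all marginals equal $\nu$, the inner infimum is $0$ when $\nu(f)\ge c$ and $-\infty$ otherwise. Now~\eqref{eq:chernoff} follows from Lemma~\ref{lem:chain}.

By Theorem~\ref{thm:concave}, the increments of $I_g(\nu)$ decrease to zero. Hence
$$I_g(\nu)=\sum_{j\ge1}\bigl(2I_j(\nu)-I_{j-1}(\nu)-I_{j+1}(\nu)\bigr)\min(g,j)$$
with nonnegative coefficients, and so~\eqref{eq:order} is sufficient.

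For necessity, fix $j$ and take the state space $\{0,1\}$ with $\pi(\{1\})=\rho^j$. The chain stays put with probability $\rho$ and otherwise draws afresh from $\pi$. It is positive. For $f(x)=x$ and $c=1$, the only $\nu$ in~\eqref{eq:chernoff} is the point mass at $1$. It has $I_g(\nu)=-\log\{\rho^g+(1-\rho^g)\rho^j\}$. As $\rho\to0$,
$$\mathcal C(S)/\log(1/\rho)\to j+\sum_i\min(g_i,j),$$
and the same limit formula holds for $S'$.
\end{proof}

Suppose that we may use at most $m$ gaps and at most $n\ge m$ steps. The sums in~\eqref{eq:order} are then at most $\min(mj,n)$. Equality holds for all $j$ exactly when there are $m$ gaps, they sum to $n$, and they differ by at most one. So the most nearly even schedules are the only ones that are best for every positive chain, function and level. This holds whether or not $m$ divides $n$. The best additive estimator will ordinarily depend on $P$ and $c$.

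\section{Choosing the thinning factor}\label{sec:cost}

We now fix the budget and let the mean gap vary. Define
$$E^*=\sup_{\kappa\ge1}\frac{E_\kappa}{\kappa+\theta}\qquad\text{and}\qquad\eff(k)=\frac1{E^*}\,\frac{E_k}{k+\theta}.$$
By~\eqref{eq:attain}, thinning by $k$ has exponent $\eff(k)E^*$ per unit cost. Note that our efficiency is relative to a bound on all competitors, while that of \cite{owen:2017} is relative to $k=1$.

\begin{theorem}\label{thm:cost}
Let $P$ be positive and ergodic, let $f$ be bounded, let $\theta>0$, and let $U$ be an error region with $0<E_1<\infty$. For any sequence of schedules with $m\to\infty$ and costs $B$, and any valid estimator,
\begin{equation}\label{eq:percost}
\liminf\frac1B\log\Pr(T_m\in U)\ge-E^*.
\end{equation}
The best integer thinning factor satisfies
\begin{equation}\label{eq:integer}
\max_k\eff(k)\ge1-\frac\theta{(1+\theta)(2+\theta)}\ge2\sqrt2-2>0.82.
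\end{equation}
Every integer $1\le k\le1+\theta$ has $\eff(k)\ge k/(k+\theta)$, and so $\eff(\lceil\theta\rceil)\ge1/2$. Finally, $k=1$ is a best integer if and only if $(1+\theta)E_2\le(2+\theta)E_1$.
\end{theorem}
\begin{proof}
For~\eqref{eq:percost}, pass to a subsequence along which $\bar g$ has a limit in $[1,\infty]$. If the limit is finite, use~\eqref{eq:lower}. Otherwise use~\eqref{eq:change} with $t$ a large multiple of $m$. Since $Q_m(|L_m|)=O(m)$, this gives $-\log\Pr(T_m\in U)=O(m)=o(B)$.

By Theorem~\ref{thm:concave}, $E_\kappa$ is an infimum of nondecreasing concave functions that vanish at $0$. So it has those properties too, and it is bounded. In particular $E_\kappa/\kappa$ is nonincreasing.

For $k\le\kappa\le k+1$ we then have $E_k\ge kE_\kappa/\kappa$ and $E_{k+1}\ge E_\kappa$. The better of $k$ and $k+1$ therefore attains at least the fraction
$$\max\Bigl\{\frac{k(\kappa+\theta)}{\kappa(k+\theta)},\ \frac{\kappa+\theta}{k+1+\theta}\Bigr\}$$
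of $E_\kappa/(\kappa+\theta)$. The first entry decreases in $\kappa$ and the second increases. They cross at $\kappa=k+k/(k+\theta)$, where both equal $1-\theta/\{(k+\theta)(k+1+\theta)\}$. That value is smallest at $k=1$ and $\theta=\sqrt2$, which gives~\eqref{eq:integer}.

Next let $k\le1+\theta$. For $1\le\kappa\le k$ we have $E_\kappa/(\kappa+\theta)\le E_k/(1+\theta)\le E_k/k$. For $\kappa\ge k$ we have $E_\kappa/(\kappa+\theta)\le E_\kappa/\kappa\le E_k/k$. Hence $E^*\le E_k/k$.

The final condition says that $\eff(2)\le\eff(1)$. When it holds, concavity gives $E_k\le E_1+(k-1)(E_2-E_1)\le E_1(k+\theta)/(1+\theta)$ for every integer $k\ge1$.
\end{proof}

Table~\ref{tab:eff} shows these guarantees. When $\theta$ is large, which is when thinning matters most, the best integer is almost fully efficient.

\begin{table}[t]\centering
\begin{tabular}{lrrrrr}
\toprule
$\theta$&0.01&0.1&1&10&100\\
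\midrule
Best integer $k$&0.995&0.956&0.833&0.924&0.990\\
$k=\lceil\theta\rceil$&0.990&0.909&0.500&0.500&0.500\\
$k=1$&0.990&0.909&0.500&0.090&0.009\\
\bottomrule
\end{tabular}
\caption{\label{tab:eff}Lower bounds on $\eff(k)$ from Theorem~\ref{thm:cost}, rounded down.}
\end{table}

Variance comparisons correspond to small tolerances. For a finite irreducible aperiodic chain and real $f$, let $\sigma_k^2=\lim m\var(\hat\mu_k)$. The limiting cumulant generating function of the thinned sum is the logarithm of a Perron root, and it determines the exponents \citep[Section~3.1]{demb:zeit:1998}. It is analytic, with second derivative $\sigma_k^2$ at zero. If $\sigma_k^2>0$, the exponent for errors larger than $\epsilon$ is therefore asymptotic to $\epsilon^2/(2\sigma_k^2)$ as $\epsilon\to0$. For AR(1) autocorrelations, $\sigma_k^2$ is proportional to $(1+\rho^k)/(1-\rho^k)$. In this limit the last condition in Theorem~\ref{thm:cost} becomes $\theta\le(1-\rho)^2/(2\rho)$, the threshold found by \cite{owen:2017}.

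\section{Expensive updates}\label{sec:scan}

In a hybrid sampler the expensive operation is a second kind of move, such as a global proposal or an exact draw of a difficult block. Let $K$ be its transition kernel. A \emph{scan} of length $n$ is a list, fixed in advance, saying which of $P$ and $K$ to apply at each step. We start from $\pi$ and average $f$ over all the states.

For two updates used equally often, strict alternation has asymptotic variance no larger than random selection. That was shown for Gibbs updates by \cite{gree:mcke:wefe:1998} and for reversible updates by \cite{andr:2016}. The next result allows any frequency ratio $k:1$, any competing scan, and any exponential moment, provided that the more frequent update is positive.

\begin{theorem}\label{thm:scan}
Let $P$ be positive, let $K$ be reversible with respect to $\pi$, let $f$ be bounded and real, and let $k\ge1$ be an integer. Among sequences of scans in which the fraction of $K$ steps tends to $1/(k+1)$, the quantity
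$$\liminf_{n\to\infty}\frac1n\log\e\exp\Bigl(\sum_{t=1}^nf(x_t)\Bigr)$$
is minimized by applying $K$ after every $k$ applications of $P$. For that scan the limit exists.
\end{theorem}
\begin{proof}
Define kernels $M(x,\rd y)=e^{f(x)/2}P(x,\rd y)e^{f(y)/2}$ and $N(x,\rd y)=e^{f(x)/2}K(x,\rd y)e^{f(y)/2}$. For a scan with $r$ uses of $K$, the expectation is within a factor $e^{\|f\|_\infty}$ of
$$Z=\langle1,M^{g_0}NM^{g_1}\cdots NM^{g_r}1\rangle,$$
where the $g_i\ge0$ have a mean that tends to $k$. Theorem~\ref{thm:concave} applies to $M$. Since $M^g\ge e^{-g\|f\|_\infty}P^g$, we also have
\begin{equation}\label{eq:Mbound}
I_{M^g}(\nu)\le H(\nu)+g\|f\|_\infty.
\end{equation}

Let $J=\inf_\nu\{I_{M^k}(\nu)+I_N(\nu)\}$, which is finite. For any $\nu$ with $I_N(\nu)<\infty$, Lemma~\ref{lem:chain} and~\eqref{eq:gibbs} give
$$-\log Z\le H(\nu)+rI_N(\nu)+\sum_{i=0}^rI_{M^{g_i}}(\nu).$$
Apply Jensen's inequality to the last sum, let $n\to\infty$, and optimize over $\nu$. The result is $\liminf n^{-1}\log Z\ge-J/(k+1)$.

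For the periodic scan, dropping a bounded number of steps at the ends changes $\log Z$ by $O(1)$. So consider $Z=\langle1,N(M^kN)^{r-1}1\rangle$. This is the total mass of the measure $R=\pi\otimes N\otimes M^k\otimes\dots\otimes N$ on $2r$ coordinates. The distribution $Q=R/Z$ has $H(Q\mid R)=-\log Z$. It is invariant under reversal, so its marginals satisfy $\nu_i=\nu_{2r-1-i}$, and they have bounded densities.

Apply~\eqref{eq:chain} to $Q$. Use~\eqref{eq:Mbound} to bound the term $H(\nu_0)$ below by $I_{M^k}(\nu_0)-k\|f\|_\infty$. This adds one more pair distribution for the kernel $M^k$, joining $\nu_{2r-1}$ to $\nu_0$. There are now $r$ pair distributions for $N$ and $r$ for $M^k$. Reversal exchanges even and odd indices, so in each group the average has both marginals equal to $\bar\nu=\sum_i\nu_i/(2r)$. By joint convexity,
$$-\log Z+k\|f\|_\infty\ge r\{I_{M^k}(\bar\nu)+I_N(\bar\nu)\}\ge rJ.$$
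Thus the periodic scan has limit $-J/(k+1)$.
\end{proof}

The lower bound in this proof depends only on the numbers of steps of each kind. It therefore also covers the random scan, which picks $K$ independently with probability $1/(k+1)$. Suppose that the state space is finite and $P$ is irreducible. For the random scan, and for any periodic scan with these frequencies, the limit for the function $sf$ is $s\mu+s^2\sigma^2/2+O(s^3)$, where $\sigma^2$ is the asymptotic variance. Letting $s\to0$ shows that the evenly spaced scan has the smallest $\sigma^2$ among them, for every $f$.

\section{Chains that are not positive}\label{sec:other}

Here we drop the assumption that $P$ is positive. A single negative eigenvalue is enough to spoil the optimality of even spacing.

\begin{proposition}\label{prop:negative}
Let $P$ be irreducible, aperiodic and reversible on a finite state space, with a negative eigenvalue. Then there are $f$, $\epsilon>0$ and schedules with mean gap $2$, whose plain average has a strictly better exponent than $\hat\mu_2$ for errors larger than $\epsilon$.
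\end{proposition}
\begin{proof}
Let $Pf=\lambda f$ with $-1<\lambda<0$ and $\|f\|=1$. Then $\sigma_g^2=(1+\lambda^g)/(1-\lambda^g)$, so $\sigma_1^2$ and $\sigma_3^2$ are below $1$ while $\sigma_2^2>1$. Use gap $1$ for the first half of the record and gap $3$ for the second half. The limiting cumulant generating function is the average of those for gaps $1$ and $3$. As in Section~\ref{sec:cost}, the exponent is asymptotic to $\epsilon^2/(\sigma_1^2+\sigma_3^2)$ as $\epsilon\to0$, while that of $\hat\mu_2$ is asymptotic to the smaller value $\epsilon^2/(2\sigma_2^2)$.
\end{proof}

Without reversibility the failure is much worse. For positive chains, Theorem~\ref{thm:cost} gave one schedule that is within a factor of two for every function. The next theorem gives a chain on which every schedule is poor for some function, even with the best possible weights. The criterion here is variance.

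\begin{theorem}\label{thm:ban}
Let $\theta>0$ and $0<\delta<1$. There are a stationary, irreducible, aperiodic chain on a finite state space, a finite set $\mathcal P$ of primes, and real functions $f_p$ for $p\in\mathcal P$, with the following two properties.
\begin{enumerate}
\item For $f_p$, thinning by $p$ at cost $B$ has $\lim_{B\to\infty}B\var(\hat\mu_p)\le1+\delta$.
\item For every set $D$ of $m\ge1$ times, there is a $p\in\mathcal P$ such that
$$\var\Bigl(\sum_{t\in D}w_tf_p(x_t)\Bigr)\ge\frac{1-\delta}m$$
for all real weights with $\sum_{t\in D}w_t=1$.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $q$ be a large integer. The reciprocals of the primes have a divergent sum, so we can choose a finite set $\mathcal P$ of primes, all at least $q$, with $\Sigma=\sum_{p\in\mathcal P}1/p\ge q$. Let $L$ be their product, so that $p/L\le1/q$ for $p\in\mathcal P$. Let $W_t$ and $Z_t$, for integers $t$, be independent uniform random signs. The state is $x_t=(W_s,Z_s)_{t-L\le s\le t}$, and
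$$f_p(x_t)=\frac1p\sum_{i=0}^{p-1}W_{t-i}+qL(Z_t-Z_{t-p}).$$

When we thin by $p$ the $Z$ terms telescope. With $m$ evaluations the variance is $1/(mp)+2q^2L^2/m^2$. Hence $B\var(\hat\mu_p)\to1+\theta/p$, which proves the first claim for large $q$.

For the second claim, cut the integers into consecutive blocks of length $L$. Call a block $p$-full if $D$ contains all of its members from some residue class modulo $p$. Let $F_p$ be the union of the $p$-full blocks. Suppose that a block is $p$-full exactly for $p\in\mathcal P'$, and put $\alpha=\sum_{p\in\mathcal P'}1/p$. By the Chinese remainder theorem, the number of points of $D$ in that block is at least
$$L\Bigl(1-\prod_{p\in\mathcal P'}(1-1/p)\Bigr)\ge L(1-e^{-\alpha})\ge L(1-e^{-\Sigma})\frac\alpha\Sigma.$$
Summing over blocks gives $m\ge(1-e^{-\Sigma})\sum_p|F_p|/(p\Sigma)$. The numbers $1/(p\Sigma)$ sum to one, so we can fix a $p$ with $|F_p|\le m/(1-e^{-q})$.

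Put $w_t=0$ for $t\notin D$, and let
$$a_s=\frac1p\sum_{i=0}^{p-1}w_{s+i}\qquad\text{and}\qquad b_s=w_s-w_{s+p}.$$
The variance of the weighted average is $v=\|a\|_2^2+q^2L^2\|b\|_2^2$, and $\sum_sa_s=1$. Let $F^+=\{t-i:t\in F_p,\ 0\le i<p\}$, so that $|F^+|\le(1+1/q)|F_p|$.

Every $t\notin F_p$ is congruent modulo $p$ to a point of its own block that has weight zero. Therefore $|w_t|$ is at most the sum of $|b_s|$ over that block. Since $b$ has at most $2m$ nonzero entries,
$$\sum_{s\notin F^+}|a_s|\le\sum_{t\notin F_p}|w_t|\le L\|b\|_1\le L\sqrt{2m}\,\|b\|_2.$$
By Cauchy--Schwarz,
$$1\le\sqrt{|F^+|}\,\|a\|_2+L\sqrt{2m}\,\|b\|_2\le\sqrt{vm}\,\Bigl(\frac{1+1/q}{1-e^{-q}}+\frac2{q^2}\Bigr)^{1/2}.$$
Taking $q$ large enough completes the proof.
\end{proof}

A budget of $B$ allows at most $1+B/(1+\theta)$ recorded states. So for large $B$, every schedule loses a factor of nearly $1+\theta$ to ordinary thinning on some $f_p$. Not thinning never loses more than that asymptotically. The average of $mk$ consecutive values is the mean of $k$ thinned averages, so its variance is no larger than theirs \citep{mace:berl:1994}, and it costs at most $1+\theta$ times as much as one of them. Thus, over all chains and for weighted averages, not thinning minimizes the worst case loss relative to the best $k$.

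\section{Discussion}\label{sec:disc}

For a positive ergodic chain and a bounded function, the choice among fixed schedules and valid estimators comes down to choosing one number, the mean gap. At an integer mean gap, plain thinning is optimal at every tolerance. At other mean gaps, Theorem~\ref{thm:finite} identifies the best schedules for additive estimators, and Theorem~\ref{thm:cost} bounds the loss from rounding. We have not found the best schedule at a fractional mean gap when only weighted averages of $f$ itself are allowed.

The variance analogue of Theorem~\ref{thm:main} for weighted averages is easy. The covariance function of a positive chain is a mixture of AR(1) covariances, and even spacing with equal weights is asymptotically best for each component. Error probabilities have no such decomposition. Theorem~\ref{thm:concave} takes its place, with the distributions $\nu$ playing the part of the components.

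Our schedules do not look at the states. Methods that select states by their positions \citep{chop:ducr:2021,riab:etal:2022}, or that split the run into branches \citep{webb:etal:2020}, are not covered.

Validity is also a real restriction. It admits estimators that rely on the retained states having a common distribution. It can exclude those that rely on the form of the target density, or on every step using the same kernel. A fixed bounded control variate can be absorbed into $f$, and the theorems then apply to the adjusted function.

\begin{thebibliography}{99}

\bibitem[Andrieu(2016)]{andr:2016}
Andrieu, C. (2016). On random- and systematic-scan samplers. {\em Biometrika}, 103:719--726.

\bibitem[Bahadur(1960)]{baha:1960}
Bahadur, R.~R. (1960). On the asymptotic efficiency of tests and estimates. {\em Sankhy\=a}, 22:229--252.

\bibitem[Baxendale(2005)]{baxe:2005}
Baxendale, P.~H. (2005). Renewal theory and computable convergence rates for geometrically ergodic Markov chains. {\em Annals of Applied Probability}, 15:700--738.

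\bibitem[Chopin and Ducrocq(2021)]{chop:ducr:2021}
Chopin, N. and Ducrocq, G. (2021). Fast compression of MCMC output. arXiv:2107.04552.

\bibitem[Conforti and Tamanini(2021)]{conf:tama:2021}
Conforti, G. and Tamanini, L. (2021). A formula for the time derivative of the entropic cost and applications. {\em Journal of Functional Analysis}, 280:108964.

\bibitem[Csisz\'ar(1984)]{csis:1984}
Csisz\'ar, I. (1984). Sanov property, generalized $I$-projection and a conditional limit theorem. {\em Annals of Probability}, 12:768--793.

\bibitem[Dembo and Zeitouni(1998)]{demb:zeit:1998}
Dembo, A. and Zeitouni, O. (1998). {\em Large Deviations Techniques and Applications}. Springer, second edition.

\bibitem[Deuschel and Stroock(1989)]{deus:stro:1989}
Deuschel, J.-D. and Stroock, D.~W. (1989). {\em Large Deviations}. Academic Press.

\bibitem[Donsker and Varadhan(1975)]{dons:vara:1975}
Donsker, M.~D. and Varadhan, S.~R.~S. (1975). Asymptotic evaluation of certain Markov process expectations for large time, I. {\em Communications on Pure and Applied Mathematics}, 28:1--47.

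\bibitem[Dupuis et~al.(2012)]{dupu:etal:2012}
Dupuis, P., Liu, Y., Plattner, N., and Doll, J.~D. (2012). On the infinite swapping limit for parallel tempering. {\em Multiscale Modeling and Simulation}, 10:986--1022.

\bibitem[Feydy et~al.(2019)]{feyd:etal:2019}
Feydy, J., S\'ejourn\'e, T., Vialard, F.-X., Amari, S., Trouv\'e, A., and Peyr\'e, G. (2019). Interpolating between optimal transport and MMD using Sinkhorn divergences. In {\em Proceedings of AISTATS}.

\bibitem[Geyer(1992)]{geye:1992}
Geyer, C.~J. (1992). Practical Markov chain Monte Carlo. {\em Statistical Science}, 7:473--483.

\bibitem[Greenwood et~al.(1998)]{gree:mcke:wefe:1998}
Greenwood, P.~E., McKeague, I.~W., and Wefelmeyer, W. (1998). Information bounds for Gibbs samplers. {\em Annals of Statistics}, 26:2128--2156.

\bibitem[Greenwood and Wefelmeyer(1995)]{gree:wefe:1995}
Greenwood, P.~E. and Wefelmeyer, W. (1995). Efficiency of empirical estimators for Markov chains. {\em Annals of Statistics}, 23:132--143.

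\bibitem[H\'ajek(1959)]{haje:1959}
H\'ajek, J. (1959). Optimum strategy and other problems in probability sampling. {\em \v{C}asopis pro p\v{e}stov\'an\'i matematiky}, 84:387--423.

\bibitem[Kise\v{l}\'ak and Stehl\'ik(2008)]{kise:steh:2008}
Kise\v{l}\'ak, J. and Stehl\'ik, M. (2008). Equidistant and D-optimal designs for parameters of Ornstein--Uhlenbeck process. {\em Statistics and Probability Letters}, 78:1388--1396.

\bibitem[Le\'on and Perron(2004)]{leon:perr:2004}
Le\'on, C.~A. and Perron, F. (2004). Optimal Hoeffding bounds for discrete reversible Markov chains. {\em Annals of Applied Probability}, 14:958--970.

\bibitem[L\'eonard(2014)]{leon:2014}
L\'eonard, C. (2014). A survey of the Schr\"odinger problem and some of its connections with optimal transport. {\em Discrete and Continuous Dynamical Systems}, 34:1533--1574.

\bibitem[Liu et~al.(1995)]{liu:wong:kong:1995}
Liu, J.~S., Wong, W.~H., and Kong, A. (1995). Covariance structure and convergence rate of the Gibbs sampler with various scans. {\em Journal of the Royal Statistical Society, Series B}, 57:157--169.

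\bibitem[MacEachern and Berliner(1994)]{mace:berl:1994}
MacEachern, S.~N. and Berliner, L.~M. (1994). Subsampling the Gibbs sampler. {\em The American Statistician}, 48:188--190.

\bibitem[Owen(2017)]{owen:2017}
Owen, A.~B. (2017). Statistically efficient thinning of a Markov chain sampler. {\em Journal of Computational and Graphical Statistics}, 26:738--744.

\bibitem[Riabiz et~al.(2022)]{riab:etal:2022}
Riabiz, M., Chen, W.~Y., Cockayne, J., Swietach, P., Niederer, S.~A., Mackey, L., and Oates, C.~J. (2022). Optimal thinning of MCMC output. {\em Journal of the Royal Statistical Society, Series B}, 84:1059--1081.

\bibitem[Rudolf and Ullrich(2013)]{rudo:ullr:2013}
Rudolf, D. and Ullrich, M. (2013). Positivity of hit-and-run and related algorithms. {\em Electronic Communications in Probability}, 18(49):1--8.

\bibitem[Webber et~al.(2020)]{webb:etal:2020}
Webber, R.~J., Aristoff, D., and Simpson, G. (2020). A splitting method to reduce MCMC variance. arXiv:2011.13899.

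\end{thebibliography}

\end{document}
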